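# The Sample Complexity of Clustering and Socially Fair Clustering with Convex Losses

Claude

*Autonomous unpublished manuscript*

**Abstract.** In $k$-means, mixed linear regression and clustered federated learning, one fits $k$ models and charges each data item the loss of the model that suits it best. For one model and convex Lipschitz losses, $\Theta(\varepsilon^{-2})$ samples give excess cost $\varepsilon$ in every dimension $d$. For $k\ge2$ models, uniform convergence gives $O(kd/\varepsilon^2)$, and dimension-free bounds were known for special losses. We show that for $d=\Omega(\log k)$ the sample complexity is $\Theta\big(k\varepsilon^{-2}\min\{\sqrt{d\log k},\ \varepsilon^{-1}\log k\}\big)$, with absolute constants. The optimal dimension-free rate is therefore $(k\log k/n)^{1/3}$. For the socially fair objective, which is the largest cost over $\ell$ groups, we show that the dimension-free sample complexity per group is $\widetilde\Theta(k/\varepsilon^3+\min\{k,\ell-1\}/\varepsilon^4)$.

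## 1 Introduction

A heterogeneous population is often served better by a short list of models than by a single one. Each data item uses the model on the list that gives it the smallest loss, so the list also partitions the items into clusters. This objective appears in vector quantization [BLL98], mixed linear regression [GMPS22], multiple choice learning [GBK12], and personalized and clustered federated learning [MMRS20, GCYR20]. Its general form is called *sum-of-minimum optimization* in [DCWY24]. We ask how many samples are needed to minimize it when the losses are only known to be convex and Lipschitz.

Let $B$ be the Euclidean unit ball of $\mathbb R^d$, and let $\mathcal F$ be the set of convex 1-Lipschitz functions $f:B\to[0,1]$. We identify a data item with its loss function. For a *list* $W=(w_1,\dots,w_k)\in B^k$ of *models*, write $f(W):=\min_{i\in[k]}f(w_i)$.

**Definition 1 (convex $k$-clustering).** A learner receives $n$ independent losses from an unknown distribution $P$ on $\mathcal F$ and outputs a list $\widehat W$. Let
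$$\operatorname{cost}(W,P):=\mathbb E_{f\sim P}f(W),\qquad \mathsf{OPT}:=\min_{W\in B^k}\operatorname{cost}(W,P).$$
The sample complexity $n(k,d,\varepsilon)$ is the least $n$ for which some learner has $\mathbb E\operatorname{cost}(\widehat W,P)\le\mathsf{OPT}+\varepsilon$ for every $P$.

The losses $\|w-x\|/2$ and $\|w-x\|^2/4$ give $k$-medians and $k$-means. Other applications have much less structure. In federated learning, $f$ is the average loss over a client's data. In multiple choice learning, it can be a maximum of exponentially many affine functions.

**One Model.** The case $k=1$ is stochastic convex optimization, where stochastic gradient descent attains the optimal bound $\Theta(\varepsilon^{-2})$ [NJLS09]. Uniform convergence fails in high dimension [SSSS09] and requires $\Omega(d/\varepsilon^2)$ samples [Fel16]. Carmon, Livni and Yehudayoff [CLY23] showed that every empirical risk minimizer nevertheless succeeds with $\widetilde O(d/\varepsilon+\varepsilon^{-2})$ samples. These upper bounds use convexity of the cost, which is lost for $k\ge2$.

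**Several Models.** Covering $B^k$ gives $n(k,d,\varepsilon)=O(kd/\varepsilon^2)$. The bounds of [MMRS20] similarly grow with $k$ times a dimension parameter. For $k$-means, $O(k^2/\varepsilon^2)$ samples suffice in any dimension [BDL08]. This was improved to $\widetilde O(k/\varepsilon^2)$ [FMN16], which nearly matches the lower bound of [BLL98]. If each loss depends on $w$ through a single inner product, contraction inequalities give $O(k^2/\varepsilon^2)$ [GMPS22] and $\widetilde O(k/\varepsilon^2)$ [FR19]. All of these results rest on uniform convergence, so their method cannot give a dimension-free bound for $\mathcal F$. The guarantees of [DCWY24] concern approximation ratios and stationary points on a fixed data set. To our knowledge, the order of $n(k,d,\varepsilon)$ was not known for any $k\ge2$.

**Socially Fair Clustering.** A list with small average cost may serve some group badly. Following [GSV21, ABV21], we also consider the cost of the worst-off group.

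**Definition 2 (socially fair convex $k$-clustering).** A learner receives $n$ independent losses from each of $\ell$ unknown distributions $P_1,\dots,P_\ell$ on $\mathcal F$. Let
$$\operatorname{fair-cost}(W):=\max_{j\in[\ell]}\operatorname{cost}(W,P_j).$$
We write $n_{\rm fair}(k,\ell,\varepsilon)$ for the least $n$ such that, in every dimension, some learner always has $\mathbb E\operatorname{fair-cost}(\widehat W)\le\min_W\operatorname{fair-cost}(W)+\varepsilon$.

For $k=1$ this is a convex-concave saddle point problem, and $O(\varepsilon^{-2}\log 2\ell)$ samples per group suffice [NJLS09]. General results on multi-distribution learning [ZZC+23] assume bounded VC dimension or Rademacher complexity, which $\mathcal F$ does not provide independently of $d$.

**Our Contributions.** Throughout, $k\ge2$ and $\varepsilon$ is below a small absolute constant.

- For $d\ge C\ln k$, where $C$ is an absolute constant, we prove (Theorems 5 and 7)
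$$n(k,d,\varepsilon)=\Theta\left(\frac{k}{\varepsilon^2}\min\left\{\sqrt{d\ln k},\ \frac{\ln k}{\varepsilon}\right\}\right).$$
The upper bound improves on $kd/\varepsilon^2$ by a factor of order at least $\sqrt{d/\ln k}$, and it stays finite as $d\to\infty$. The lower bound shows that the dimension-free $\varepsilon^{-2}$ dependence of the special cases already fails for two models.

- For every $\ell\ge1$ we prove (Theorems 12 and 16)
$$n_{\rm fair}(k,\ell,\varepsilon)=\widetilde\Theta\left(\frac{k}{\varepsilon^3}+\frac{\min\{k,\ell-1\}}{\varepsilon^4}\right),$$
where the tilde hides powers of $\log(k\ell/\varepsilon)$. Thus a second model raises the exponent of $1/\varepsilon$ from 2 to 3, and a second group then raises it to 4. The additional cost of fairness becomes negligible once $k\ge\ell/\varepsilon$.

These results are statistical. Our learners take time exponential in $k$ and $1/\varepsilon$.

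## 2 Framework

We write $Ph$ for $\mathbb E_{f\sim P}h(f)$, and $\widehat P$ for an empirical distribution. Let $\Pi$ be the projection onto $B$. We fix a measurable choice $\nabla f(w)$ of a subgradient of norm at most 1. In this section $L:=\ln(k+1)\le d$ and $\tau:=\sqrt{L/d}$.

In high dimension, no small set of lists approximates the losses of every list. We therefore only ask for a list whose losses are not much *larger*.

**Definition 3 (deficit).** The deficit of $W$ with respect to $W^*$ is $\Delta(W,W^*):=P\big(f(W)-f(W^*)\big)_+$.

> **Algorithm 1: Framework for convex $k$-clustering**
>
> **Input:** an accuracy $\gamma\in(0,1]$, a number $n$, and sample access to $P$.
>
> 1. Set $\rho:=\min\{1,\gamma/\tau\}$, $m:=\lceil k/\max\{\gamma,\tau\}^2\rceil$ and $\alpha:=\rho\sqrt{k/m}$. Let $G:=\{0\}$ if $\rho=1$. Otherwise let $G\subset B$ be a $\rho$-net of size at most $(3/\rho)^d$.
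> 2. Draw $f_1,\dots,f_m$ from $P$.
> 3. For each $W^1\in G^k$ and each labelling $y\in\{0,\dots,k\}^m$, define $W^{t+1}$ from $W^t$ as follows. If $y_t=0$, change nothing. If $y_t=i\ge1$, replace $w_i^t$ by $\Pi(w_i^t-\alpha\nabla f_t(w^t_i))$.
> 4. Let $N(\gamma)$ be the set of all lists $W^1,\dots,W^m$ obtained in this way.
> 5. Draw $n$ fresh losses, and **return** a list $\widehat W\in N(\gamma)$ of least average loss on them.

Enumerating the partitions of a small sample is a classical technique in clustering [IKI94, BHI02], and [GMPS22] applies it to mixed regression. Running a learner under all labellings is also used in [BPS09, HKLM22].

**Lemma 4.** Let $H(\gamma):=4kL\min\{\gamma^{-2},\tau^{-3/2}\gamma^{-1/2}\}$. Then $\ln|N(\gamma)|\le H(\gamma)$, and every fixed list $W^*$ satisfies
$$\mathbb E\min_{W\in N(\gamma)}\Delta(W,W^*)\le\gamma.$$

*Proof.* The list $W^t$ depends on only $t-1$ labels, so $|N(\gamma)|\le|G|^k(k+1)^m$. For $\gamma\ge\tau$, the logarithm of this is at most $2kL/\gamma^2$. For $\gamma<\tau$, it is at most $kd\,(\ln(3\tau/\gamma)+2)\le4kd\sqrt{\tau/\gamma}=H(\gamma)$.

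Choose $W^1$ with $\|w_i^1-w_i^*\|\le\rho$ for all $i$, and let $a_t:=(f_t(W^t)-f_t(W^*))_+$. If $a_t=0$, take $y_t=0$. Otherwise take $y_t=i$, where $f_t(w_i^*)=f_t(W^*)$. In the latter case, convexity gives
$$a_t\le f_t(w_i^t)-f_t(w_i^*)\le\langle\nabla f_t(w_i^t),\,w_i^t-w_i^*\rangle.$$
Hence $\Phi_t:=\sum_i\|w_i^t-w_i^*\|^2$ satisfies $\Phi_{t+1}\le\Phi_t-2\alpha a_t+\alpha^2$. Summing over $t$,
$$\frac1m\sum_{t=1}^m a_t\le\frac{k\rho^2}{2\alpha m}+\frac\alpha2=\rho\sqrt{k/m}\le\gamma.$$
Since $W^t$ is independent of $f_t$, we have $\mathbb Ea_t=\mathbb E\Delta(W^t,W^*)$, which proves the claim. ∎

**Overview of the framework.** Lemma 4 and a union bound already show that $O(kL/\varepsilon^4)$ samples suffice. To do better, suppose that $W$ has small deficit with respect to a nearly optimal list. Then $W$ cannot be much better than that list on many items, because its cost would fall below $\mathsf{OPT}$. So the two lists have nearly equal losses, and their difference has small variance. We use this at every accuracy between $\varepsilon$ and 1. For $k=1$, [CLY23] also gain from a variance bound, which they derive from first-order optimality.

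**Theorem 5.** For $d\ge L$, Algorithm 1 with suitable $\gamma$ and $n$ attains expected excess cost at most $\varepsilon$ using $O\big(k\varepsilon^{-2}\min\{\sqrt{dL},\,L/\varepsilon\}\big)$ samples.

We use a standard maximal inequality.

**Lemma 6.** Let $\mathcal H$ be a finite set of functions with $|h|\le1$, let $\widehat P$ come from $n$ independent samples, and let $0<\lambda\le1$. Then
$$\mathbb E\max_{h\in\mathcal H}\big[(P-\widehat P)h-\lambda Ph^2\big]\le\frac{\ln|\mathcal H|}{\lambda n}.$$

*Proof.* Since $e^{-x}\le1-x+x^2$ on $[-1,1]$, we have $Pe^{-\lambda h}\le\exp(-\lambda Ph+\lambda^2Ph^2)$. So each bracketed quantity $Z_h$ satisfies $\mathbb Ee^{\lambda nZ_h}\le1$. By Jensen's inequality, $\exp(\lambda n\,\mathbb E\max_hZ_h)\le|\mathcal H|$. ∎

*Proof of Theorem 5.* Take $\gamma=2^{-J}\in(\varepsilon/12,\varepsilon/6]$, and set
$$M:=kL/\max\{\gamma,\tau\},\qquad n:=\lceil6400M/\gamma^2\rceil.$$
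Then $m+n$ has the stated order.

Put $\gamma_s:=2^s\gamma$. The quantity $\sqrt{\gamma_sH(\gamma_s)}$ equals $2\sqrt{kL/\gamma_s}$ when $\gamma_s\ge\tau$, and $2\sqrt{kL/\tau}\,(\gamma_s/\tau)^{1/4}$ when $\gamma_s<\tau$. The two geometric series sum to at most $7\sqrt M$ and $13\sqrt M$. Therefore $\lambda_s:=\sqrt{H(\gamma_s)/(\gamma_sn)}$ satisfies
$$\sum_{s=1}^J\lambda_s\gamma_s\le20\sqrt{M/n}\le\frac\gamma4,\qquad\text{and hence}\qquad\sum_{s=1}^J\lambda_s\le\frac14.\tag{1}$$

Let $N_0$ be the set built by the algorithm, and let $\widehat P$ refer to the sample of Step 5. For the analysis only, build $N_s:=N(\gamma_s)$ from further independent samples for $1\le s<J$. Let $N_J$ contain just the zero list.

Put $W_0:=\widehat W$. For $s\ge1$, let $W_s\in N_s$ minimize $\Delta(\cdot,\widehat W)$. Write $\delta_s:=\Delta(W_s,\widehat W)$. For $1\le s<J$, the set $N_s$ is independent of $\widehat W$, so Lemma 4 gives $\mathbb E\delta_s\le\gamma_s$. The same bound is trivial for $s=0$ and $s=J$.

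Let $\mathcal E:=\operatorname{cost}(\widehat W,P)-\mathsf{OPT}$. Since $|x|=2x_+-x$ and $\operatorname{cost}(W_s,P)\ge\mathsf{OPT}$,
$$P|f(W_s)-f(\widehat W)|=2\delta_s+\operatorname{cost}(\widehat W,P)-\operatorname{cost}(W_s,P)\le2\delta_s+\mathcal E.$$
So $h_s(f):=f(W_{s-1})-f(W_s)$ satisfies
$$\mathbb EPh_s^2\le\mathbb EP|h_s|\le3\gamma_s+2\,\mathbb E\mathcal E.$$

The function $h_s$ lies in a class indexed by $N_{s-1}\times N_s$. This class is independent of $\widehat P$, and the logarithm of its size is at most $H(\gamma_{s-1})+H(\gamma_s)\le5H(\gamma_s)$. By Lemma 6,
$$\mathbb E(P-\widehat P)h_s\le\lambda_s(3\gamma_s+2\,\mathbb E\mathcal E)+\frac{5H(\gamma_s)}{\lambda_sn}=8\lambda_s\gamma_s+2\lambda_s\mathbb E\mathcal E.$$
We sum over $s$ and use (1). Since $W_J$ is a fixed list, this gives
$$\mathbb E(P-\widehat P)f(\widehat W)\le2\gamma+\tfrac12\mathbb E\mathcal E.$$

Finally, Step 5 and Lemma 4 applied to an optimal list give
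$$\mathbb E\widehat Pf(\widehat W)\le\mathbb E\min_{W\in N_0}\operatorname{cost}(W,P)\le\mathsf{OPT}+\gamma.$$
Adding the last two inequalities yields $\mathbb E\mathcal E\le3\gamma+\frac12\mathbb E\mathcal E$. Thus $\mathbb E\mathcal E\le6\gamma\le\varepsilon$. ∎

## 3 Optimality of the Framework

**Theorem 7.** There is an absolute constant $C$ such that, for $d\ge C\ln k$,
$$n(k,d,\varepsilon)=\Omega\big(k\varepsilon^{-2}\min\{\sqrt{d\ln k},\ \varepsilon^{-1}\ln k\}\big).$$

We use Feldman's losses [Fel16], which penalize a random subset of a family of well separated unit vectors. A single model escapes such penalties by moving into the interior of the ball. We show that for $k\ge2$, further convex losses can make this escape expensive. The learner must then find the unit vectors that are penalized least often.

**Fact 8.** For every $b\ge1$, the set $\{\pm b^{-1/2}\}^b$ contains at least $e^{b/8}$ vectors with pairwise inner products at most $1/2$.

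Indeed, by Hoeffding's inequality, each greedily chosen vector excludes at most an $e^{-b/8}$ fraction of the set.

**Lemma 9.** Let $U_1,\dots,U_q$ be finite sets, and let $u^*$ be a random element of $\prod_iU_i$. Suppose that each fixed tuple agrees with $u^*$ in at least $7q/8$ positions with probability at most $e^{-R}$, where $R\ge3$. Let $0<\eta\le p\le1/2$.

An *observation* is a pair $(i,X)$, where $i\in[q]$ is uniform and $X\subseteq U_i$ includes elements independently: $u_i^*$ with probability $p-\eta$, and every other element with probability $p$.

Given $n\le pR/(8\eta^2)$ observations, every estimator of $u^*$ is wrong in more than $q/8$ positions with probability at least $1/2$.

*Proof.* Compare an observation with one in which all inclusion probabilities equal $p$. Their Kullback–Leibler divergence is at most $\eta^2/(p(1-p))\le2\eta^2/p$. So the mutual information $I$ between $u^*$ and the estimate is at most $2n\eta^2/p\le R/4$.

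Fano's inequality (see [DW13]) says that an event with probability at most $e^{-R}$ under the product of two marginals has probability at most $(I+\ln2)/R$ under the joint law. Here this is at most $1/2$. ∎

**The hidden list.** Let $b:=\lceil8\ln k\rceil$, and take unit vectors $v_1,\dots,v_k\in\mathbb R^b$ from Fact 8. Their pairwise distances are at least 1. Let $D\ge48$ be an integer with $(D+1)b\le d$. Losses may ignore coordinates, so we can assume $d=(D+1)b$. In this section, we write a model in blocks of length $b$ as $w=(w^0,w^1,\dots,w^D)$.

For $i\in[k]$ and a word $c\in[k]^D$, define the unit vector
$$u(i,c):=\Big(\frac{v_i}{\sqrt2},\frac{v_{c_1}}{\sqrt{2D}},\dots,\frac{v_{c_D}}{\sqrt{2D}}\Big).$$
The list $(u(1,c^1),\dots,u(k,c^k))$ is *balanced* if $(c_t^1,\dots,c_t^k)$ is a permutation of $[k]$ for every $t\in[D]$. Let $\kappa:=1/128$.

**Lemma 10.** There are sets $U_i\subseteq\{u(i,c):c\in[k]^D\}$ such that distinct elements of $U_i$ have inner product at most $1-\kappa$, and $\prod_iU_i$ contains at least $k^{kD/4}$ balanced lists.

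*Proof.* A Hamming ball of radius $D/32$ in $[k]^D$ has at most $2^{0.21D}k^{D/32}\le k^{D/4}$ elements. So greedy colouring splits $[k]^D$ into at most $k^{D/4}$ classes, each with minimum distance more than $D/32$. Distinct words $c,c'$ in one class satisfy
$$1-\langle u(i,c),u(i,c')\rangle\ge\frac1{2D}\cdot\frac D{32}\cdot\frac12=\kappa.$$
There are $(k!)^D\ge k^{kD/2}$ balanced lists, and at most $k^{kD/4}$ ways to choose one class for each $i$. Take the choice that contains the most balanced lists. ∎

Let $u^*$ be uniform among these balanced lists. A fixed tuple agrees in at least $7k/8$ positions with at most $2^kk^{kD/8}$ of them. So Lemma 9 applies with $q=k$ and $R=(kD/16)\ln k$.

**The distribution.** Let $K_i:=\operatorname{conv}U_i$ and $p:=1/(20\sqrt D)$. A loss from $P$ is one half of one of the following three functions, each type being chosen with probability $1/3$.

1. $\operatorname{dist}(w,K_i)$, with $i\in[k]$ uniform.
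2. $\|w^t-v_a/\sqrt{2D}\|$, with $(t,a)\in[D]\times[k]$ uniform.
3. $\max\big\{\|w^0-v_i/\sqrt2\|,\ \max_{u\in X}(\langle w,u\rangle-1+\kappa)\big\}$, with $(i,X)$ an observation.

A maximum over the empty set is $-\infty$. All these losses lie in $\mathcal F$. Let $A_1(W),A_2(W),A_3(W)$ be the costs of $W$ under the three displayed functions, so that
$$6\operatorname{cost}(W,P)=A_1+A_2+A_3.$$

The hidden list has $A_1=0$, and it has $A_2=0$ because it is balanced. By Lemma 10, the third function at $u_i^*$ equals $\kappa$ if $u_i^*\in X$ and 0 otherwise. Thus
$$6\,\mathsf{OPT}\le\kappa(p-\eta).\tag{2}$$

**Lemma 11.** Every list $W$ determines a tuple $\hat u\in\prod_iU_i$, without reference to $u^*$, such that
$$\operatorname{cost}(W,P)-\mathsf{OPT}\ge\frac{\kappa\eta}{6}\cdot\frac{|\{i:\hat u_i\ne u_i^*\}|}{k}.$$

*Proof.* We use a matching fact twice. Suppose that sets $Z_1,\dots,Z_k$ are pairwise at distance at least $2r$, and that $z_1,\dots,z_k$ are any points. Then some permutation $\pi$ satisfies
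$$\min\{\operatorname{dist}(z_{\pi(i)},Z_i),\,r\}\le\min_{i'}\operatorname{dist}(z_{i'},Z_i)\quad\text{for all }i.\tag{3}$$
To see this, note that the sets having a point at distance less than $r$ have distinct nearest points. Match these, and extend arbitrarily.

*Type 1.* The sets $K_i$ are at least $1/\sqrt2$ apart. Apply (3) with $r=1/3$, and reorder $W$ so that $\pi$ is the identity. Put $r_i:=\operatorname{dist}(w_i,K_i)\le2$. Since $\min\{r_i,1/3\}\ge r_i/6$, we get $\frac1k\sum_ir_i\le6A_1$.

*Type 2.* In each block $t\ge1$, apply (3) with $r=1/2$ to the points $\sqrt{2D}\,w_i^t$ and the sets $\{v_a\}$. Every vector $z$ satisfies $\min\{\|z-v_a\|,1/2\}\ge(1-\|z\|^2)/2$. Write $\tilde w:=(w^1,\dots,w^D)$. Averaging over the blocks gives
$$\frac1k\sum_i\Big(\frac12-\|\tilde w_i\|^2\Big)\le\sqrt{2D}\,A_2.$$

*Decoding.* Let $w_i'$ be the projection of $w_i$ onto $K_i$, and let $\hat u_i\in U_i$ maximize $\langle w_i',u\rangle$. Since $w_i'\in\operatorname{conv}U_i$,
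$$\langle w_i',\hat u_i\rangle\ge\|w_i'\|^2=\tfrac12+\|\tilde w_i'\|^2\ge\tfrac12+\|\tilde w_i\|^2-2r_i.$$
So $\theta_i:=1-\langle w_i,\hat u_i\rangle$ satisfies $0\le\theta_i\le\frac12-\|\tilde w_i\|^2+3r_i$. Consequently,
$$\frac1k\sum_i\theta_i\le\sqrt{2D}\,A_2+18A_1.$$

*Type 3.* Call $i$ *shared* if some $i'\ne i$ has $\|w_{i'}^0-v_i/\sqrt2\|<\kappa$. Such an $i'$ has $r_{i'}>1/2$, and it accounts for only one $i$. So the fraction of shared indices is at most $12A_1$.

The third function is always nonnegative. If $i$ is not shared and $\hat u_i\in X$, then it is at least $\kappa-\theta_i$ at every model of $W$. Let $p_i\le p$ be the inclusion probability of $\hat u_i$. Then
$$A_3\ge\frac\kappa k\sum_ip_i-p\big(\sqrt{2D}\,A_2+18A_1+12\kappa A_1\big)\ge\frac\kappa k\sum_ip_i-A_1-A_2.$$
Here $p_i=p-\eta$ if $\hat u_i=u_i^*$, and $p_i=p$ otherwise. Together with (2), this proves the lemma. ∎

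*Proof of Theorem 7.* Set
$$\eta:=96\varepsilon/\kappa,\qquad D:=\min\{\lfloor d/b\rfloor-1,\ \lfloor(20\eta)^{-2}\rfloor\}.$$
Then $\eta\le p$, and $D\ge48$ when $C$ is large and $\varepsilon$ is small.

One observation suffices to simulate one draw from $P$. If $n\le pR/(8\eta^2)$, then Lemmas 9 and 11 show that every learner has expected excess cost greater than $\kappa\eta/96=\varepsilon$, on average over $u^*$. Hence
$$n(k,d,\varepsilon)>\frac{pR}{8\eta^2}=\Omega\Big(\frac{k\sqrt D\ln k}{\varepsilon^2}\Big),$$
which is the claimed bound. ∎

## 4 Socially Fair Clustering

Theorems 5 and 7 cover $\ell=1$. In this section $\ell\ge2$ and $q:=\min\{k,\ell\}-1$, which is within a factor of 2 of $\min\{k,\ell-1\}$.

### 4.1 Upper Bound

**Theorem 12.** $n_{\rm fair}(k,\ell,\varepsilon)=\widetilde O(k/\varepsilon^3+q/\varepsilon^4)$.

The variance bound of Section 2 fails here, because a list that is optimal for the fair cost may be far from optimal for each single group. Instead, we take an empirical minimizer and replace a few of its models by coarser ones. Whenever a group has a large variance term, this replacement lowers its empirical cost by enough to pay for that term.

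Let $\Lambda:=\lceil C_0\ln(k\ell/\varepsilon)\rceil$, and let $\gamma=2^{-J}$ be the largest power of $1/2$ not exceeding $\varepsilon/\Lambda^2$. Put
$$\gamma_s:=2^s\gamma,\qquad n:=\lceil\Lambda^6(k/\gamma^3+q/\gamma^4)\rceil,\qquad A:=\ell n+J+1.$$
For a large enough absolute constant $C_0$, we have $J+2\le\Lambda/2$ and $4\ell Ae^{-\Lambda}\le\gamma$. Let $S$ be the union of the $\ell$ samples, and let $\widehat P_j$ be the empirical distribution of group $j$.

**Short descriptions.** We use sample compression [LW86], which [Ben07] applied to clustering. A *description* of a model is a level $s\in\{0,\dots,J\}$ followed by a sequence of indices into $S$. It denotes the model obtained from $w=0$ by the steps $w\leftarrow\Pi(w-\gamma_s\nabla f(w))$ along that sequence. One or more lists are described by concatenation, which gives a string over $A$ symbols. The next lemma is the usual Perceptron argument.

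**Lemma 13.** For every $T\subseteq S$, $w^*\in B$ and level $s$, some model $w$ with a description of length at most $2/\gamma_s^2$ satisfies $f(w)\le f(w^*)+\gamma_s$ for all $f\in T$.

*Proof.* While some $f\in T$ violates the inequality, take a step with it. By convexity, $\|w-w^*\|^2$ drops by at least $\gamma_s^2$. So there are at most $\gamma_s^{-2}$ steps. ∎

**Lemma 14.** With probability at least $1-\gamma$, the following holds for all $j$ and $m$. Let $h(f)$ be $f(W)$ or $f(W)-f(W')$, where the lists involved have descriptions of total length $m$. Then
$$(P_j-\widehat P_j)h\le O\Big(\sqrt{\widehat P_j|h|\cdot m\Lambda/n}+m\Lambda/n\Big).$$

*Proof.* Fix $j$ and a string of length $m$, and condition on the losses that the string names. This fixes $h$. Replace the named losses in the sample of group $j$ by fresh ones. This changes the averages of $h$ and $|h|$ by at most $2m/n$.

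On the new sample, Bernstein's inequality gives the claim with $P_j|h|$ in place of $\widehat P_j|h|$. The Chernoff bound gives $P_j|h|\le2\widehat P_j|h|+2m\Lambda/n$. Each of these fails with probability at most $e^{-m\Lambda}$. Finally, $\sum_{m\ge1}2\ell A^me^{-m\Lambda}\le\gamma$. ∎

**Coarsening.** Take a minimizer of the empirical fair cost, and partition $S$ according to the best model. Apply Lemma 13 at level 0 to each part. The resulting list $W^0$ has empirical fair cost within $\gamma$ of the minimum.

Now partition $S$ into $T_1,\dots,T_k$ according to the best model of $W^0$. For $s\ge1$, let $w_i^s$ be the model given by Lemma 13 for $T_i$, $w_i^0$ and $s$. For $\sigma\in\{0,\dots,J\}^k$, let $W^\sigma:=(w_i^{\sigma_i})_{i\in[k]}$. Then
$$f(W^\sigma)\le f(W^0)+\gamma_{\sigma_i}\qquad\text{for all }f\in T_i.\tag{4}$$

Let $\mu_{ji}:=\widehat P_j(T_i)$. Call $i$ *light at level $s$* if $\max_j\mu_{ji}\le2^{-s}$. All but at most $2^s\ell$ indices are light at level $s$. Define the gains
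$$g_i^s(f):=\big(f(W^0)-f(w_i^s)\big)_+,\qquad G_j(\sigma):=\widehat P_j\big(f(W^0)-f(W^\sigma)\big)_+.$$

For $j\in[\ell]$ and $s\in[J]$, start from the indices that are light at level $s$. Discard the $2^s\Lambda$ of them with the largest $\widehat P_jg_i^s$, or all of them if there are fewer. Call the remaining set $I_{js}$, and put
$$\Gamma_{js}:=\widehat P_j\max_{i\in I_{js}}g_i^s,$$
with $\Gamma_{js}:=0$ if $I_{js}$ is empty.

**Lemma 15.** There is a $\sigma$ such that, for all $j\in[\ell]$ and $s\in[J]$,
$$\sum_i\mu_{ji}\gamma_{\sigma_i}\le2\Lambda\gamma\qquad\text{and}\qquad\Gamma_{js}\le2^{s+2}\Lambda\,G_j(\sigma).$$

*Proof.* Choose the $\sigma_i$ independently. Give probability $2^{-s}$ to each level $s\ge1$ at which $i$ is light, and give the remaining probability to level 0.

The first sum has independent terms in $[0,\gamma]$ and mean at most $(J+1)\gamma\le\Lambda\gamma/2$. By the Chernoff bound, it exceeds $2\Lambda\gamma$ with probability at most $e^{-\Lambda}$.

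Now fix $j$ and $s$ with $\Gamma_{js}>0$, and let $\beta:=\max_{i\in I_{js}}\widehat P_jg_i^s$. Except with probability $e^{-\Lambda}$, some discarded index has $\sigma_i=s$, and then $G_j(\sigma)\ge\beta$.

Assign each loss to one index that attains $\max_{i\in I_{js}}g_i^s$. This writes $\Gamma_{js}=\sum_{i\in I_{js}}b_i$ with $0\le b_i\le\beta$, and
$$G_j(\sigma)\ge Y:=\sum_{i\in I_{js}}b_i\mathbf 1[\sigma_i=s],\qquad\mathbb EY=2^{-s}\Gamma_{js}.$$
Since $\mathbb Ee^{-Y/\beta}\le e^{-\mathbb EY/(2\beta)}$, we have $\mathbb EY/2\le Y+\beta\Lambda$ except with probability $e^{-\Lambda}$. Outside these two failure events, $2^{-s-1}\Gamma_{js}\le(1+\Lambda)G_j(\sigma)$.

The total failure probability is at most $\ell(2J+1)e^{-\Lambda}<1$. ∎

*Proof of Theorem 12.* The conditions of Lemma 15 depend only on the sample. The learner finds such a $\sigma$ and returns $W^\sigma$.

Assume the event of Lemma 14. Fix a group $j$ and write $G:=G_j(\sigma)$. By (4) and Lemma 15,
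$$\widehat P_jf(W^\sigma)\le\widehat P_jf(W^0)+2\Lambda\gamma-G,\qquad\widehat P_j|f(W^\sigma)-f(W^0)|\le2\Lambda\gamma+G.\tag{5}$$

For $0\le s\le J$, define a list $V^s$ as follows. Its $i$-th model is $w_i^{s'}$, where $s'\le s$ is the largest level with $i\in I_{js'}$, and $s'=0$ if there is none. In particular $V^0=W^0$. By (4) and Lemma 15,
$$\widehat P_j|f(V^s)-f(W^0)|\le\gamma_s+\sum_{s'=1}^s\Gamma_{js'}\le2^{s+3}\Lambda(\gamma+G).\tag{6}$$

If model $i$ of $V^s$ is at a level $s'<s$, then $i\notin I_{j,s'+1}$. So at most $2^{s'+1}(\ell+\Lambda)$ models are at level $s'$, and each has description length at most $2\cdot4^{-s'}\gamma^{-2}$. There are also at most $k$ models in all. Hence $V^s$ has description length at most
$$\frac{2k}{\gamma_s^2}+\frac{2\min\{k,\,4(\ell+\Lambda)\}}{\gamma^2}=O\Big(\frac{k}{4^s\gamma^2}+\frac{\Lambda q}{\gamma^2}\Big).\tag{7}$$

Put $V^{-1}:=W^\sigma$, whose description length is at most $2k/\gamma^2$. Let $h_s:=f(V^{s-1})-f(V^s)$ for $0\le s\le J$, and let $h_{J+1}:=f(V^J)$. These functions sum to $f(W^\sigma)$. By (5), (6) and $2^J\gamma=1$, each satisfies
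$$\widehat P_j|h_s|\le\min\{1,\ O(2^s\Lambda)(\gamma+G)\}.$$
The description length of $h_s$ obeys the right-hand side of (7). In Lemma 14, we pair the first term of (7) with the bound $O(2^s\Lambda)(\gamma+G)$, and the second term with the bound 1. This gives
$$(P_j-\widehat P_j)h_s\le O\left(\sqrt{\frac{\Lambda^2k(\gamma+G)}{\gamma^2n}}+\sqrt{\frac{\Lambda^2q}{\gamma^2n}}+\frac{\Lambda^2k}{\gamma^2n}\right)\le O(\Lambda^{-2})(\gamma+G).$$

There are at most $\Lambda$ such terms, so for large $C_0$ we get $(P_j-\widehat P_j)f(W^\sigma)\le\gamma+G$. Adding the first inequality of (5) cancels $G$:
$$\operatorname{cost}(W^\sigma,P_j)\le\widehat P_jf(W^0)+(2\Lambda+1)\gamma.$$

Let $W^*$ minimize the true fair cost. By the choice of $W^0$ and Hoeffding's inequality,
$$\mathbb E\max_j\widehat P_jf(W^0)\le\mathbb E\max_j\widehat P_jf(W^*)+\gamma\le\operatorname{fair-cost}(W^*)+2\gamma.$$
The failure event of Lemma 14 adds at most $\gamma$. So the expected excess is at most $(2\Lambda+4)\gamma\le\varepsilon$. ∎

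### 4.2 Lower Bound

**Theorem 16.** $n_{\rm fair}(k,\ell,\varepsilon)=\Omega(k\ln k/\varepsilon^3+q/\varepsilon^4)$.

In Section 3 we needed $p=O(D^{-1/2})$, since otherwise the learner would profit from moving into the interior. With several groups, some groups can forbid that move while another carries the penalties. We can then take $p=1/2$.

*Proof of Theorem 16.* The first term follows from Theorem 7, by giving all but one group the zero loss. It dominates the second term up to a constant when $k>q/(4000\varepsilon)$. So assume $k\le q/(4000\varepsilon)$.

We construct convex 3-Lipschitz losses with values in $[-4,4]$. The map $f\mapsto\frac12+\frac f8$ puts them in $\mathcal F$ and changes only constants.

*The sets.* Let $D:=\lfloor(600\varepsilon)^{-2}\rfloor\ge48$ and $\eta:=12000\varepsilon\le1/2$. Let $U\subseteq\{\pm D^{-1/2}\}^D$ be given by Fact 8. Write $w=(x,y)\in\mathbb R^k\times\mathbb R^D$, and index both the models and the coordinates of $x$ by $0,\dots,k-1$. With $e_i$ the standard basis vectors, define
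$$K_i:=\{(e_i/2,\,z/2):z\in\operatorname{conv}U\}\ \text{ for }1\le i\le q,\qquad K_i:=\{(e_i/2,\,0)\}\ \text{ otherwise}.$$
These sets are pairwise at least $1/\sqrt2$ apart.

*Clipped losses.* Let $i\in[q]$ and $0<\lambda\le1/2$. Let $\varphi$ be convex and 1-Lipschitz with $\varphi(0)\le0$, or let $\varphi\equiv-\infty$. Put
$$F_{i,\varphi,\lambda}(w):=\max\big\{\varphi(y)+x_i-\tfrac12,\ \ \tfrac12-2x_i-x_0,\ \ -\lambda\big\}.$$
This function equals $\max\{\varphi(y),-\lambda\}$ on $K_i$, equals 0 on $K_0$, and is at least $1/2$ on the other sets.

Suppose that $r_a:=\operatorname{dist}(w_a,K_a)\le1/6$ for every index $a$, and let $(e_i/2,z_i/2)$ be the projection of $w_i$ onto $K_i$. Since $F_{i,\varphi,\lambda}$ is 3-Lipschitz,
$$F_{i,\varphi,\lambda}(W)\ge\min\big\{0,\ \max\{\varphi(z_i/2),-\lambda\}\big\}-3(r_0+r_i),\tag{8}$$
with equality if all $r_a$ are zero.

*The groups.* Let $u^*$ be uniform in $U^q$. Partition $\{0,\dots,k-1\}$ into nonempty sets $Q_1,\dots,Q_q$ of size at most $2k/q$. For $j\in[q]$, group $j$ draws

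- $\operatorname{dist}(\cdot,K_0)$ or $\operatorname{dist}(\cdot,K_j)$, each with probability $2/5$;
- $\operatorname{dist}(\cdot,K_a)$ for a uniform $a\in Q_j$, with probability $1/10$;
- $F_{j,\varphi,\lambda}$ with probability $1/10$, where $\lambda=1/(2\sqrt D)$ and $\varphi(y)=\pm y_t$ for a uniform sign and a uniform $t\in[D]$.

It then adds the constant $1/(40\sqrt D)$ to the loss. For the last type, the first term on the right of (8) has mean
$$-\frac{\|z_j\|_1}{4D}\ge-\frac{\|z_j\|}{4\sqrt D},$$
with equality when $z_j\in U$.

Group $q+1$ draws an observation $(i,X)$ as in Lemma 9, with $U_i=U$ and $p=1/2$. Its loss is
$$F_{i,\varphi,1/16}+\frac{1/2+\eta}{16},\qquad\text{where }\varphi(y)=\max_{u\in X}\langle y,u\rangle-\frac5{16}.$$
Any remaining groups have the zero loss.

By the equality case of (8), the list with $w_a\in K_a$ and $z_i=u_i^*$ has cost 0 in every group. By Markov's inequality, a learner with expected excess at most $\varepsilon$ therefore outputs a list of fair cost at most $3\varepsilon$ with probability at least $2/3$. Fix such a list $W$.

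*Decoding.* Let $a\in Q_j$. Since $F_{j,\varphi,\lambda}\ge-\lambda$ everywhere, group $j$ gives
$$3\varepsilon\ge\frac q{20k}\min_{a'}\operatorname{dist}(w_{a'},K_a)-\frac1{40\sqrt D}.$$
As $1/(40\sqrt D)\le30\varepsilon$, every $K_a$ has a model within distance $660k\varepsilon/q\le1/6$. The nearest models of different sets are distinct, so we can reorder $W$ to make $w_a$ the nearest model to $K_a$.

Now (8) applies, and group $j$ gives
$$3\varepsilon\ge\frac{r_0+r_j}{10}+\frac{1-\|z_j\|}{40\sqrt D}.$$
Hence $r_0+r_j\le30\varepsilon$ and $\|z_j\|\ge4/5$. Let $\hat u_j\in U$ maximize $\langle z_j,u\rangle$. Then $\langle z_j,\hat u_j\rangle\ge\|z_j\|^2\ge5/8$.

In group $q+1$, the first term on the right of (8) is therefore at least $-\frac1{16}\mathbf 1[\hat u_i\notin X]$. This gives
$$3\varepsilon\ge\frac\eta{16}\cdot\frac{|\{i:\hat u_i\ne u_i^*\}|}q-90\varepsilon.$$
By the choice of $\eta$, the tuple $\hat u$ is wrong in at most $q/8$ positions.

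*Counting samples.* Only group $q+1$ depends on $u^*$. A fixed tuple agrees with $u^*$ in at least $7q/8$ positions with probability at most $2^q|U|^{-7q/8}\le e^{-qD/16}$. Lemma 9 with $R=qD/16$ now forces
$$n>\frac{qD}{256\eta^2}=\Omega(q/\varepsilon^4).\qquad∎$$

## 5 Conclusion

Learning $k$ models under convex Lipschitz losses is possible in every dimension, but it needs more samples than either stochastic convex optimization or $k$-means. We determined the sample complexity up to absolute constants for $d=\Omega(\log k)$. For the socially fair objective, we determined the dimension-free sample complexity up to logarithmic factors. It remains open to remove those factors, to find the dependence of the fair problem on $d$, and to find the total number of samples needed when the learner chooses which group to sample.
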